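# The Tail of the Discriminator Reward Decides When Generative Adversarial Imitation Learning Converges Globally

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative adversarial imitation learning (GAIL) is usually run on-policy, from the initial states of the task, with no exploration mechanism. Its global convergence theory instead relies on exploratory initial distributions, resets, or optimism in structured MDPs. We determine when these can be dropped. The answer depends on the function $\phi$ that converts the expert-to-learner density ratio into a reward. For a broad class of $f$-divergences, the best gradient dominance constant over all MDPs with effective horizon $H$ is $\Theta(\phi^{-1}(\Theta(H)))$. For the same class, on-policy trust region GAIL converges globally in polynomially many episodes if and only if $\phi$ grows polynomially. In particular, the original Jensen–Shannon GAIL can need $e^{\Omega(\sqrt H)}$ episodes, even with an exact discriminator and exact action values. Replacing its reward $-\log(1-D)$ by the odds $D/(1-D)$ and clipping gives global convergence in every MDP, up to the training errors of the discriminator and the on-policy critic. An extension covers arbitrary bounded reward classes and state-only demonstrations.

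## 1 Introduction

Imitation learning seeks a policy that reproduces an expert's behavior. GAIL (Ho and Ermon, 2016) does this by repeating three steps: roll out the current policy, train a discriminator to tell the rollouts from the demonstrations, and take a policy gradient step on a reward read off the discriminator.

Guan, Xu and Liang (2020) asked when this procedure converges globally, and proved that several versions do in general MDPs. Their bounds for projected, Frank–Wolfe and natural policy gradient contain the constant $1/((1-\gamma)\min_s\zeta(s))$, where $\zeta$ is the initial distribution. This is infinite unless every state can be an initial state. Their trust region method estimates action values at every state–action pair, which requires resets. Later work removed such conditions by adding optimistic exploration, at the price of structural assumptions on the MDP.

This leaves open whether the discriminator reward alone can lead an on-policy learner to the states that the expert visits. We show the following.

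- It can, in every MDP, if the reward grows like a power of the density ratio.
- It can fail for exponentially long if the reward is logarithmic or bounded, as in the most common versions of GAIL.
- In the first case, the discriminator and the critic need to be accurate only on their training distributions.

### 1.1 Main Contributions

**Table 1.** Worst-case behavior for large $H=1/(1-\gamma)$. Here $\rho$ is the expert-to-learner density ratio. The last column counts episodes of the ideal on-policy method of Section 3.2 to reach total variation error $1/4$.

| Objective | Reward $\phi(\rho)$ | Gradient dominance constant | Episodes |
|---|---|---|---|
| Triangular (least squares) | $4\rho^2/(1+\rho)^2$ | $\infty$ | $e^{\Omega(H)}$ |
| Jensen–Shannon (GAIL) | $\log_2(1+\rho)$ | $e^{\Theta(H)}$ | $e^{\Omega(\sqrt H)}$ |
| Reverse KL (AIRL) | $\log\rho$ | $e^{\Omega(H)}$ | $e^{\Omega(\sqrt H)}$ |
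| Squared Hellinger | $\sqrt\rho$ | $\Theta(H^2)$ | $O(H^5S\log A)$ |
| Forward KL | $\rho$ | $\Theta(H)$ | $O(H^4S\log A)$ |

Our main result, Theorem 4, is a necessary and sufficient condition for polynomial global convergence. It rests on two-sided bounds for the optimization landscape (Theorem 1), a convergence theorem with learned discriminators and critics (Theorem 2), and a lower bound from uniform initialization (Theorem 3). The upper bounds in Theorems 1 and 2 involve no mismatch coefficient, mixing time, structural dimension or number of states. Theorem 5 treats the min-max objective of Guan et al. without concavity in the reward.

The mechanism is as follows. Where the density ratio exceeds a threshold $K\approx\phi^{-1}(H)$, one step of reward is worth an entire ordinary future. The clipped action value there is known without data. Everywhere else, the learner's distribution covers the expert's within a factor $K$.

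### 1.2 Related Work

**Convergence of GAIL.** Chen et al. (2020) proved convergence to stationary points. Cai et al. (2019) and Zhang et al. (2020) proved global convergence for linear-quadratic and neural models. Optimistic algorithms cover tabular MDPs (Shani et al., 2022; Xu et al., 2023) and classes with bounded eluder-type complexity (Xu et al., 2024; Li et al., 2026; Zhou et al., 2026). In those settings they have better dependence on the accuracy than we obtain.

**Imitation without exploration.** Other algorithms avoid exploration by cloning actions (Foster et al., 2024), resetting to expert states (Swamy et al., 2023), or fitting one time step at a time (Sun et al., 2019). Song et al. (2024) use the last approach for reinforcement learning from state-only data, assuming that the data come from a policy in the same MDP. Our subject is the GAIL iteration itself.

**Choice of divergence.** The $f$-divergence view is due to Ke et al. (2019) and Ghasemipour et al. (2019). Orsini et al. (2021) and Chirra et al. (2025) study the reward shape empirically. The rewards in Table 1 are not new. To our knowledge, the separation between them is.

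**Exploration in policy gradient methods.** Mismatch coefficients originate with Kakade and Langford (2002); see also Agarwal et al. (2021). Assigning maximal value to poorly visited states is the idea of R-max (Brafman and Tennenholtz, 2002) and PC-PG (Agarwal et al., 2020). Luo et al. (2021) observed that inverse-occupancy bonuses are cheap on-policy and can cancel estimation error under a comparator. Theorem 5 builds on this observation, with clipping in place of their dilated Bellman equation. Related rewards appear in Hazan et al. (2019) and Amortila et al. (2024). Our hard instance is a variant of the combination lock. For fixed rewards, Huang et al. (2026) study loss of coverage during policy optimization.

## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process

An MDP has $S<\infty$ states, $2\le A<\infty$ actions, transition kernel $\mathsf P$, initial distribution $\zeta$ and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ has visitation distribution
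$$\nu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),$$
with state marginal $d_\pi$. For a reward $r$, the discounted value functions are $V^\pi_r$ and $Q^\pi_r=r+\gamma\mathsf PV^\pi_r$. We write $h(s,\pi)=\sum_a\pi(a|s)h(s,a)$. For every function $W$ on states,
$$\mathbb E_{d_\pi}W=(1-\gamma)\mathbb E_\zeta W+\gamma\,\mathbb E_{\nu_\pi}\mathsf PW,\qquad \mathbb E_{\nu_\pi}r=(1-\gamma)\mathbb E_\zeta V^\pi_r. \tag{1}$$

An *episode* starts from $\zeta$ and follows the current policy. Stopping it at a geometric time gives a sample from $\nu_\pi$.

The expert $\pi_E$ has distributions $\nu_E$ and $d_E$. We measure error by
$$\mathrm{TV}(\pi)=\sum_{s,a}(\nu_\pi-\nu_E)_+(s,a).$$
This is the largest gap in average reward over all rewards with values in $[0,1]$.

### 2.2 Generative Adversarial Imitation Learning (GAIL)

For a policy that gives every action positive probability, let $\rho_\pi=\nu_E/\nu_\pi$ on reachable pairs. The optimal discriminator is $D^*_\pi=\nu_E/(\nu_E+\nu_\pi)$, and its odds equal $\rho_\pi$.

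GAIL minimizes an $f$-divergence $g_f(\pi)=\sum\nu_Ef(\nu_\pi/\nu_E)$. By the chain rule, $-\nabla g_f(\pi)$ is the policy gradient of the average reward for $r=\phi(\rho_\pi)$, held fixed, where $\phi(x)=\mathrm{const}-f'(1/x)$. We call $\phi$ the *link*. Algorithm 1 combines it with the exponentiated form of the trust region (TRPO) update used by Guan et al.

> **Algorithm 1: On-policy TRPO-GAIL with link $\phi$ and clipping level $L$**
>
> Let $\pi_1$ be uniform. For $t=1,\dots,T$:
> 1. Fit a discriminator $D_t$, with values in $[0,1]$, to demonstrations and episodes of $\pi_t$.
> 2. Set $r_t=\min\{\phi(D_t/(1-D_t)),L\}$.
> 3. Estimate $Q_t=Q^{\pi_t}_{r_t}$ from episodes of $\pi_t$. Clip the estimate pointwise to $[r_t,L]$ to obtain $u_t$.
> 4. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp(\eta_tu_t(s,a))$.

### 2.3 Technical Preliminaries

**Definition 1.** A *link* is a continuous nondecreasing $\phi:(0,\infty)\to\mathbb R$ with $\phi(3/2)>\phi(1/2)$. It is *regular* with constant $\kappa\ge1$ if $\phi(0):=\phi(0+)=0$, $\phi(1)=1$, and
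$$\phi(x)\le1-\frac{1-x}{\kappa}\quad(x\le1),\qquad \phi(x)\le\kappa x\quad(x\ge1).$$

A link that is bounded below, grows at most linearly, and has positive derivative at $1$ becomes regular after an affine normalization. All links in Table 1 except $\log x$ are regular with $\kappa=2$. Our lower bounds do not need regularity.

We measure growth by
$$K_\phi(y)=\inf\{x:\phi(x)\ge y\},\qquad R_\phi(M)=\frac{\phi(M)-\phi(1/M)}{\phi(3/2)-\phi(1/2)},$$
with $\inf\emptyset=\infty$. For $M\ge2$ we have $R_\phi(M)\ge1$. For regular links, $R_\phi(M)\le2\kappa\phi(M)$.

With $r=\phi(\rho_\pi)$, the first-order stationarity gap under direct parameterization is
$$G_\phi(\pi)=\max_{\pi'}\langle\pi-\pi',\nabla g_f(\pi)\rangle=\mathbb E_{s\sim d_\pi}\big[\max_aQ^\pi_r(s,a)-V^\pi_r(s)\big].$$

**Definition 2.** The *gradient dominance constant* $\mathsf C_\phi(H)$ is the smallest $C$ such that $\mathrm{TV}(\pi)^2\le C\,G_\phi(\pi)$ for all MDPs of horizon $H$, all experts, and all fully supported policies for which $r$ is finite. It is $\infty$ if no such $C$ exists.

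## 3 Global Convergence of GAIL Algorithms

### 3.1 Gradient Dominance

**Theorem 1.**

(a) For a regular link, $\mathsf C_\phi(H)\le\kappa K_\phi(4\kappa H)$.

(b) For any link and any $M\ge40$ with $30R_\phi(M)\le H$,
$$\mathsf C_\phi(H)\ge\frac{M}{200\,(\phi(4)-\phi(1/40))}.$$

Consequently, for a regular link and $H\ge2400\kappa^2$,
$$\frac1{800\kappa}K_\phi\Big(\frac H{60\kappa}\Big)\le\mathsf C_\phi(H)\le\kappa K_\phi(4\kappa H).$$

For the forward KL objective we may take $\kappa=1$, so $\mathrm{TV}(\pi)^2\le4H\,G_\phi(\pi)$ in every MDP. Any method that finds an approximate stationary point has therefore imitated the expert. For Jensen–Shannon, a four-state MDP already has policies with constant error and stationarity gap $e^{-\Omega(H)}$.

### 3.2 On-Policy TRPO-GAIL

Define the training errors
$$\varepsilon^D_t=\mathbb E_{(\nu_E+\nu_{\pi_t})/2}\,|D_t-D^*_{\pi_t}|,\qquad \varepsilon^Q_t=\mathbb E_{\nu_{\pi_t}}\big|u_t-\min\{Q_t,L\}\big|.$$
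The second is at most the on-policy mean absolute error of the unclipped critic.

**Theorem 2.** Let $\phi$ be regular, $L=4\kappa H$ and $K=K_\phi(L)<\infty$. Run Algorithm 1 with $\eta_t=L^{-1}\sqrt{8\log A/T}$. For every MDP, every expert, and every sequence of fitted discriminators and critics,
$$\frac1T\sum_{t=1}^T\mathrm{TV}(\pi_t)^2\le\kappa L\sqrt{\frac{\log A}{2T}}+\frac{\kappa K}{T}\sum_{t=1}^T\big(2\varepsilon_t^Q+16L\varepsilon_t^D\big).$$

Any function approximators may be used. The critic is evaluated only under the current policy, so it can be arbitrarily wrong at expert states that the learner almost never reaches.

To compare links on equal terms, we remove every difficulty except exploration. The *ideal on-policy method* starts from the uniform policy and knows $r_t=\min\{\phi(\rho_{\pi_t}),L\}$ exactly. In each round it collects a batch of episodes. At each visited state it receives $u_t=\min\{Q_t,L\}$ exactly, for all actions, and applies Step 4. Other states are left unchanged. Batch sizes and stepsizes $\eta_t\ge0$ may be adaptive, subject to the trust region condition
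$$\eta_t\,|u_t(s,a)-u_t(s,a')|\le1\quad\text{at updated states.} \tag{2}$$

For regular links this is Algorithm 1 with $u_t=L$ at unvisited states. With $n$ episodes per round, $\varepsilon^D_t=0$ and, conditionally on the past,
$$\mathbb E\,\varepsilon^Q_t\le L\sum_sd_{\pi_t}(s)(1-d_{\pi_t}(s))^n\le LS/n.$$
The stepsize of Theorem 2 satisfies (2) once $T\ge8\log A$. Hence a uniformly chosen iterate has expected error at most $\epsilon$ after
$$O_\kappa\big(K_\phi(4\kappa H)\,H^3S\log A/\epsilon^6\big) \tag{3}$$
episodes. Slowly growing links fail despite the exact information.

**Theorem 3.** Let $\phi$ be any link, and let $m\ge10$ be an integer with $60\,m\,R_\phi(e^{9m})\le H$. Suppose that $L=\infty$, or that $\phi$ is regular and $L\ge4\kappa H$. There is an MDP with $5m+3$ states and two actions, and an expert, such that the following holds for every $n$. With probability at least $1-ne^{-m}$, every policy that the ideal on-policy method produces from at most $n$ episodes has $\mathrm{TV}(\pi)\ge0.3$.

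For the links of GAIL and AIRL (Fu et al., 2018), $R_\phi(e^{9m})=O(m)$, so $m=\Theta(\sqrt H)$ is allowed. For bounded links, $m=\Theta(H)$ is allowed. The theorem concerns this family of algorithms: behavior cloning solves the same instance easily.

Together these results give the characterization.

**Theorem 4.** For a regular link, the following are equivalent.

1. For some $\alpha>0$, $\phi(x)\ge x^\alpha$ for all large $x$.
2. $\mathsf C_\phi(H)$ is bounded by a polynomial in $H$.
3. With suitable batch sizes, stepsizes and $L\ge4\kappa H$, the ideal on-policy method reaches $\mathrm{TV}(\pi)\le\epsilon$ with probability at least $1/2$ within $\mathrm{poly}(H,S,A,1/\epsilon)$ episodes, for every MDP and expert.

### 3.3 General Reward Classes and State-Only Demonstrations

Guan et al. study, up to normalization, the objective
$$g(\pi)=\max_{c\in\mathcal C}F(\pi,c),\qquad F(\pi,c)=\mathbb E_{\nu_E}c-\mathbb E_{\nu_\pi}c-\psi(c).$$
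We allow any class $\mathcal C$ of rewards with values in $[0,1]$ and any regularizer $\psi$. A small odds reward is enough to supply the exploration.

Let $\mu$ be the distribution of demonstrated states, and put $\bar\mu(s,a)=\mu(s)/A$. Fix $\lambda\in(0,1]$. In round $t$, choose any reward $c_t$ with values in $[0,1]$. Fit $D_t$ to discriminate $\bar\mu$ from $\nu_{\pi_t}$, and set
$$b_t=\min\Big\{\frac{\lambda D_t}{1-D_t},H\Big\},\qquad r_t=c_t+2b_t.$$
Fit an estimate $\hat q_t\ge0$ of $q_t=\gamma\mathsf PV^{\pi_t}_{r_t}$. Starting from uniform $\pi_1$, apply Step 4 with
$$u_t=\min\{c_t+b_t+\hat q_t,H\},\qquad \eta_t=H^{-1}\sqrt{8\log A/T}.$$

Write $D_t^*=\bar\mu/(\bar\mu+\nu_{\pi_t})$ and
$$h_t^2=\big(\sqrt{D_t}-\sqrt{D_t^*}\big)^2+\big(\sqrt{1-D_t}-\sqrt{1-D_t^*}\big)^2.$$
The training errors are now $\mathcal E^Q_t=\mathbb E_{\nu_{\pi_t}}(\hat q_t-q_t)^2$ and $\mathcal E^D_t=\mathbb E_{(\bar\mu+\nu_{\pi_t})/2}h_t^2$. The latter is at most the excess logistic loss.

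**Theorem 5.** In every MDP, every policy $\pi^*$ with $d_{\pi^*}\le C\mu$ satisfies
$$\frac1T\sum_{t=1}^T\big(\mathbb E_{\nu_{\pi^*}}c_t-\mathbb E_{\nu_{\pi_t}}c_t\big)\le H\sqrt{\frac{\log A}{2T}}+8\lambda+\frac{2CA}{\lambda T}\sum_{t=1}^T\big(\mathcal E^Q_t+10H^2\mathcal E^D_t\big).$$
If $F(\pi_t,c_t)\ge g(\pi_t)-\varepsilon_0$ for all $t$, the right side plus $\varepsilon_0$ also bounds $\frac1T\sum_tg(\pi_t)-g(\pi^*)$.

For $\mu=d_E$ and $\pi^*=\pi_E$ we have $C=1$. The expert minimizes $g$ whenever $\psi$ is minimized at a constant reward in $\mathcal C$. If instead $c_t$ is a known task reward, the method competes with every policy covered by $\mu$, whether or not some policy generates $\mu$.

For a sample bound, take $\mu=d_E$ and finite classes $\mathcal C$, $\mathcal D$ and $\mathcal F$ of rewards, discriminators and critics. Critics take values in $[0,3H^2]$. Draw $N$ independent samples from $\nu_E$ once, and attach uniform actions to their states to obtain samples from $\bar\mu$. In each round:

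- choose $c_t$ by empirical maximization and $D_t$ by maximum likelihood, using $N$ fresh samples from $\nu_{\pi_t}$;
- fit $\hat q_t$ by least squares on $n$ further episodes, with the labels described in Section E.

**Assumption 1.** In every round, some $D^\circ\in\mathcal D$ satisfies $D_t^*\le e^{1/N}D^\circ$ and $1-D_t^*\le e^{1/N}(1-D^\circ)$, and some $f\in\mathcal F$ satisfies $\mathbb E_{\nu_{\pi_t}}(f-q_t)^2\le H^4/n$.

**Corollary 1.** Let $\epsilon,\delta\in(0,1/2)$ and $\Lambda=\log(T|\mathcal C||\mathcal D||\mathcal F|/\delta)$. Under Assumption 1, suitable choices
$$\lambda\asymp\epsilon,\qquad T\asymp\frac{H^2\log A}{\epsilon^2},\qquad N\asymp\frac{AH^2\Lambda}{\epsilon^2},\qquad n\asymp\frac{AH^4\Lambda}{\epsilon^2}$$
give $\frac1T\sum_tg(\pi_t)-g(\pi_E)\le\epsilon$ with probability at least $1-\delta$.

The total is $\tilde O(AH^6\Lambda/\epsilon^4)$ episodes. This is the dependence on $\epsilon$ that Guan et al. obtain for natural policy gradient, now without an exploratory initial distribution, ergodicity or strong concavity. Expert actions are unnecessary if the rewards in $\mathcal C$ depend only on states. Discretized tables satisfy Assumption 1 in every MDP, with $\log(|\mathcal D||\mathcal F|)=\tilde O(SA)$.

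## 4 Conclusion

For regular links, on-policy GAIL converges globally in polynomially many episodes exactly when its reward grows polynomially in the density ratio. The original logarithmic reward fails this condition, and the odds reward meets it. Our algorithmic guarantees concern averaged iterates, and we do not claim that their exponents are optimal. For Jensen–Shannon, the episode complexity lies between $e^{\Omega(\sqrt H)}$ and $e^{O(H)}$. The lower bound does not address added entropy bonuses or off-policy replay.

## References

- Agarwal, Henaff, Kakade and Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. arXiv:2007.08459.
- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Amortila, Foster and Krishnamurthy (2024). Scalable online exploration via coverability. *ICML*.
- Brafman and Tennenholtz (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
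- Cai, Hong, Chen and Wang (2019). On the global convergence of imitation learning: A case for linear quadratic regulator.
- Cesa-Bianchi and Lugosi (2006). *Prediction, Learning, and Games*.
- Chen et al. (2020). On computation and generalization of generative adversarial imitation learning. *ICLR*.
- Chirra, Teoh, Paruchuri and Varakantham (2025). On discovering algorithms for adversarial imitation learning. arXiv:2510.00922.
- Foster, Block and Misra (2024). Is behavior cloning all you need? arXiv:2407.15007.
- Fu, Luo and Levine (2018). Learning robust rewards with adversarial inverse reinforcement learning. *ICLR*.
- Ghasemipour, Zemel and Gu (2019). A divergence minimization perspective on imitation learning methods. arXiv:1911.02256.
- Guan, Xu and Liang (2020). When will generative adversarial imitation learning algorithms attain global convergence.
- Hazan, Kakade, Singh and Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
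- Ho and Ermon (2016). Generative adversarial imitation learning. *NeurIPS*.
- Huang, Jiang, Kakade, Malladi, Krishnamurthy and Foster (2026). A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467.
- Ke et al. (2019). Imitation learning as $f$-divergence minimization.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Li, Zhou and Zhang (2026). Near-optimal second-order guarantees for model-based adversarial imitation learning. *ICLR*.
- Luo, Wei and Lee (2021). Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. arXiv:2107.08346.
- Orsini et al. (2021). What matters for adversarial imitation learning? arXiv:2106.00672.
- Shani, Zahavy and Mannor (2022). Online apprenticeship learning. *AAAI*.
- Song, Bagnell and Singh (2024). Hybrid reinforcement learning from offline observation alone. arXiv:2406.07253.
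- Sun, Vemula, Boots and Bagnell (2019). Provably efficient imitation learning from observation alone. *ICML*.
- Swamy et al. (2023). Inverse reinforcement learning without reinforcement learning. *ICML*.
- Xu, Li, Yu and Luo (2023). Provably efficient adversarial imitation learning with unknown transitions. *UAI*.
- Xu et al. (2024). Provably and practically efficient adversarial imitation learning with general function approximation. *NeurIPS*.
- Zhang, Cai, Yang and Wang (2020). Generative adversarial imitation learning with neural network parameterization. *ICML*.
- Zhou, Li, Braverman and Zhang (2026). Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698.

# Supplementary Materials

## A Supporting Lemmas

The first lemma replaces the performance difference lemma. Its last term omits the pairs with large reward.

**Lemma 1.** Let $r\ge0$, $L>0$, $V=V^\pi_r$, $Q=Q^\pi_r$ and $\bar Q=\min\{Q,L\}$. For any $W$ on states with values in $[0,L]$, put $\Delta=(W-V)_+$. Then
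$$\mathbb E_{\nu_E}\min\{r,L/H\}-\mathbb E_{\nu_\pi}r\le\mathbb E_{\nu_E}[\bar Q-W]+(1-\gamma)\mathbb E_\zeta\Delta+\gamma\,\mathbb E_{\nu_E}\big[\mathbf 1\{r<L\}\,\mathsf P\Delta\big].$$

*Proof.* Let $Y=\min\{r,L/H\}+\gamma\mathsf PW$. Then $Y\le L$ and $Y\le Q+\gamma\mathsf P\Delta$. Where $Q\ge L$, this gives $Y\le\bar Q$. Where $Q<L$, we also have $r<L$. Hence
$$Y\le\bar Q+\gamma\mathbf 1\{r<L\}\mathsf P\Delta.$$
By (1),
$$\mathbb E_{\nu_E}\min\{r,L/H\}=\mathbb E_{\nu_E}[Y-W]+(1-\gamma)\mathbb E_\zeta W.$$
The last term is at most $\mathbb E_{\nu_\pi}r+(1-\gamma)\mathbb E_\zeta\Delta$. ∎

**Lemma 2.** For a regular link and $x\ge0$,
$$1+x\big(\min\{\phi(x),4\kappa\}-1\big)-\phi(x)\ge(1-x)_+^2/\kappa.$$

*Proof.* If $\phi(x)\le4\kappa$, the left side is $(x-1)(\phi(x)-1)$. This is nonnegative for $x\ge1$ and at least $(1-x)^2/\kappa$ for $x\le1$. Otherwise $x>1$, and the left side is at least $1+(4\kappa-1)x-\kappa x\ge0$. ∎

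**Lemma 3** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $u_1,\dots,u_T$ be any sequence with values in $[0,L]$. Apply Step 4 from uniform $\pi_1$ with $\eta_t=L^{-1}\sqrt{8\log A/T}$. Then for every state $s$ and policy $\pi^*$,
$$\sum_{t=1}^T\big[u_t(s,\pi^*)-u_t(s,\pi_t)\big]\le L\sqrt{T\log A/2}.$$

**The hard instance.** The MDP $\mathcal M_\ell$ has a chain $s_0,\dots,s_\ell$ and two absorbing states, a goal $z$ and a failure $y$. It starts at $s_0$.

- Action 1 moves from $s_k$ to $s_{k+1}$, where $s_{\ell+1}=z$.
- Action 0 at $s_0$ is a risky shortcut. It moves to $z$ or $y$ with probability $1/2$ each.
- Action 0 at any other chain state moves to $y$.

The expert takes action 0 with probability $\iota=1/(10(\ell+1))$ at each chain state. All policies are uniform at $z$ and $y$, and the ideal updates preserve this by symmetry. Write $p_k=\pi(1|s_k)$ and $P_k=\prod_{k<i\le\ell}p_i$.

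**Lemma 4.** Suppose that $H\ge10(\ell+1)$, $0<p_0\le1/2$, $P_0\le1/2$, and $p_k\in[1/4,3/4]$ for $k\ge1$. Then
$$\mathrm{TV}(\pi)\ge0.3,\qquad\rho_\pi(z)\in[3/2,4],\qquad\rho_\pi(y)\in[\iota/2,1/2].$$
Let also $M\ge\max\{4^\ell/p_0,\,20(\ell+1)\}$, $R=R_\phi(M)$, $r=\phi(\rho_\pi)$ and $\sigma=r(z)-r(y)$. Then $\sigma>0$, and $\tilde Q=Q^\pi_r-Hr(y)$ satisfies
$$|\tilde Q(s_0,0)-\sigma\gamma H/2|\le\sigma R,\qquad|\tilde Q(s_k,0)|\le\sigma R\quad(k\ge1),$$
$$|\tilde Q(s_k,1)|\le\sigma(5R+HP_k)\quad(k\ge0).$$

*Proof.* Both $\gamma^{\ell+1}$ and $(1-\iota)^{\ell+1}$ are at least $0.9$. So $d_E(z)\in[0.81,\gamma]$ and $d_E(y)\in[\gamma\iota/2,\gamma/10]$. For the learner,
$$d_\pi(z)=\gamma(1-p_0)/2+\gamma^{\ell+1}p_0P_0\in[\gamma/4,1/2],\qquad d_\pi(y)\in[\gamma/4,\gamma].$$
The first three claims follow, as does $\sigma\ge\phi(3/2)-\phi(1/2)$.

At a chain pair, $\rho_\pi$ is a ratio of path probabilities. The expert's lies in $[0.9\iota,1]$ and the learner's in $[p_04^{-\ell},1]$. Thus all ratios lie in $[1/M,M]$, and $|r-r(y)|\le\sigma R$ everywhere.

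Now $\tilde Q$ is the action value for the reward $r-r(y)$, which equals $0$ at $y$ and $\sigma$ at $z$. Action 0 leaves the chain at once, which gives its two bounds. From $(s_k,1)$, the expected number of chain steps is at most $1+\sum_{i\ge0}(3/4)^i=5$, and $z$ is reached with probability $P_k$. This gives the last bound. ∎

## B Proof of Theorem 1: Gradient Dominance

**Part (a).** Let $L=4\kappa H$ and assume $K=K_\phi(L)<\infty$. Note that $K\ge1$. Apply Lemma 1 with $r=\phi(\rho_\pi)$ and $W=\max_a\bar Q(\cdot,a)$. Then $\bar Q-W\le0$ and $\Delta\le\max_aQ-V$.

On $\{r<L\}$ we have $\nu_E\le K\nu_\pi$. By (1), the right side of Lemma 1 is therefore at most $K\,\mathbb E_{d_\pi}\Delta\le KG_\phi(\pi)$.

Since $\mathbb E_{\nu_\pi}\rho_\pi=1$, Lemma 2 and Jensen's inequality bound the left side below by
$$\mathbb E_{\nu_\pi}(1-\rho_\pi)_+^2/\kappa\ge\mathrm{TV}(\pi)^2/\kappa.$$

**Part (b).** Use $\mathcal M_1$ with $p_0=4/M$ and $p_1=1/4$. Lemma 4 applies and $\gamma\ge0.9$. Thus
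$$Q(s_0,0)-Q(s_0,1)\ge\sigma(0.45H-6R-H/4)\ge0,$$
so the shortcut is a best action at $s_0$.

At both chain states, the two action values differ by at most $\sigma(6R+H)\le2\sigma H$. Since $d_\pi(s_0)=1/H$ and $d_\pi(s_1)\le p_0/H$, each state contributes at most $2\sigma p_0$ to $G_\phi(\pi)$. Hence
$$G_\phi(\pi)\le16\big(\phi(4)-\phi(1/40)\big)/M,\qquad\mathrm{TV}(\pi)^2\ge0.09.$$

For the two-sided bound, take $M=K_\phi(H/(60\kappa))\ge H/(60\kappa^2)\ge40$, or let $M\to\infty$ if this is infinite. Then use $R_\phi(M)\le2\kappa\phi(M)$ and $\phi(4)\le4\kappa$. ∎

## C Proof of Theorem 2: Global Convergence of TRPO-GAIL

Fix a round and drop its index. Put
$$\nu=\nu_\pi,\qquad x=\min\{D/(1-D),K\},\qquad\xi=\nu_E-x\nu.$$
Then $r=\phi(x)$. Let $U=\{x=K\}=\{r=L\}$.

**Discriminator error.** With $D'=x/(1+x)$,
$$\xi=(1+x)(D^*_\pi-D')(\nu_E+\nu).$$
Off $U$ we have $D'=D$, and on $U$ we have $D'\le D$. Writing $\xi_-=(-\xi)_+$, it follows that
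$$\beta:=\sum_{U^c}|\xi|+\sum_U\xi_-\le2(1+K)\varepsilon^D\le4K\varepsilon^D.$$
Also, for any $h$ with values in $[0,L]$,
$$\mathbb E_{\nu_E}[\mathbf 1_{U^c}h]\le K\,\mathbb E_\nu h+L\beta. \tag{4}$$

**Left side of Lemma 1.** Let $\tilde r=\min\{r,4\kappa\}$. The function $\tilde r-1$ is positive on $U$ and at most $4\kappa$ in absolute value. By Lemma 2 and Jensen's inequality,
$$\mathbb E_{\nu_E}\tilde r-\mathbb E_\nu r=\mathbb E_\nu[1+x(\tilde r-1)-r]+\sum\xi\,(\tilde r-1)\ge\frac{(\mathbb E_\nu(1-x)_+)^2}{\kappa}-4\kappa\beta.$$
Moreover, $\mathrm{TV}(\pi)\le\mathbb E_\nu(1-x)_++\beta$. As $\mathrm{TV}(\pi)\le1$, this gives $(\mathbb E_\nu(1-x)_+)^2\ge\mathrm{TV}(\pi)^2-2\beta$. The left side is thus at least $\mathrm{TV}(\pi)^2/\kappa-6\kappa\beta$.

**Right side of Lemma 1.** Take $W=u(\cdot,\pi)$ and put $e=|u-\bar Q|$. On $U$, both $u$ and $\bar Q$ equal $L$, so $e=0$. By (4),
$$\mathbb E_{\nu_E}[\bar Q-W]\le\mathbb E_{d_E}[u(s,\pi_E)-u(s,\pi)]+K\varepsilon^Q+L\beta.$$
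Since $\bar Q(\cdot,\pi)\le V$, we have $\Delta\le e(\cdot,\pi)$. By (4) and (1), the other two terms sum to at most
$$K\,\mathbb E_{d_\pi}\Delta+L\beta\le K\varepsilon^Q+L\beta.$$

**Conclusion.** Using $2L+6\kappa\le4L$, we obtain
$$\mathrm{TV}(\pi_t)^2/\kappa\le\mathbb E_{d_E}[u_t(s,\pi_E)-u_t(s,\pi_t)]+2K\varepsilon^Q_t+16KL\varepsilon^D_t.$$
Average over $t$ and apply Lemma 3 at each state. ∎

## D Proofs of Theorems 3 and 4: Lower Bound and Characterization

### D.1 Proof of Theorem 3

Use $\mathcal M_{5m}$, and let $\theta_k=\log(p_k/(1-p_k))$. Initially every $\theta_k$ is zero. Call a policy *trapped* if
$$\theta_0\le0,\qquad|\theta_k|\le1\ \ (1\le k\le4m),\qquad\theta_k=0\ \ (k>4m).$$
Such a policy has $P_k\le2^{-m}$ for $k\le4m$. Since $H\ge60m\ge10(5m+1)$, Lemma 4 gives $\mathrm{TV}(\pi)\ge0.3$.

**One update.** Suppose the policy is trapped and $\theta_0\ge-m-1$. Then $4^{5m}/p_0\le2\cdot4^{5m}e^{m+1}\le e^{9m}$, so Lemma 4 applies with $M=e^{9m}$. For $m\ge10$,
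$$6R+H2^{-m}\le0.11H/m.$$
Therefore
$$Q(s_0,0)-Q(s_0,1)\ge0.4\sigma H,\qquad|Q(s_k,1)-Q(s_k,0)|\le0.11\sigma H/m\quad(1\le k\le4m).$$
For a regular link, all rewards and all these action values are at most $Hr(y)+H\sigma\le H\phi(4)\le L$. So clipping does not affect them.

The update thus decreases $\theta_0$ by some $\omega\ge0$, with $\omega\le1$ by (2). It changes each of $\theta_1,\dots,\theta_{4m}$ by at most $\omega/(m+1)$.

**Induction.** Call a round *early* if it starts with $\theta_0>-m$, and *late* otherwise. Call an episode *lucky* if it reaches $s_{4m+1}$ in an early round or $s_1$ in a late round. We claim that the policy stays trapped until the first lucky episode.

During the initial run of early rounds, states beyond $s_{4m}$ are never updated. The total decrease of $\theta_0$ is at most $m+1$, so each other logit moves by at most $1$ in total.

In a late round, only $\theta_0$ can change. If $\theta_0\ge-m-1$, it does not increase. Otherwise it increases by at most $1$, by (2). In both cases the next round is late. This proves the claim.

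**Probability of escape.** Given that no earlier episode was lucky, an episode is lucky with probability at most $(3/4)^{4m}\le e^{-m}$ in an early round. In a late round this probability is at most $p_0\le e^{-m}$. A union bound over $n$ episodes completes the proof. ∎

### D.2 Proof of Theorem 4

Statement 1 gives $K_\phi(y)\le y^{1/\alpha}$ for large $y$. Theorem 1(a) then gives Statement 2. The bound (3) and Markov's inequality give Statement 3.

Suppose Statement 1 fails, and fix $\alpha>0$. There are arbitrarily large $M$ with $\phi(M)\le M^\alpha$. Take $m=\lfloor(\log M)/9\rfloor$ and $H=120\kappa mM^\alpha$. Since $R_\phi(e^{9m})\le R_\phi(M)\le2\kappa M^\alpha$, Theorems 1(b) and 3 both apply.

They give $\mathsf C_\phi(H)=\Omega(M)$, and an MDP with at most $H$ states on which accuracy $1/4$ requires $\Omega(M^{1/9})$ episodes. As $\alpha$ is arbitrary, neither quantity is polynomially bounded. ∎

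## E Proofs of Theorem 5 and Corollary 1: General Reward Classes

### E.1 Proof of Theorem 5

Fix a round and drop its index. Let $\nu=\nu_\pi$ and $Q=Q^\pi_r=c+2b+q$. Define
$$W=\min\{V^\pi_r,H\},\qquad e=\min\{|\hat q-q|,H\},\qquad v=(e-b)_+.$$
Thus $v$ is the part of the critic's error that the odds reward does not absorb.

**Comparison.** We claim that
$$c+\gamma\mathsf PW\le\min\{c+q,H\}\le u+v,\qquad u\le\min\{Q,H\}+v. \tag{5}$$
The first inequality uses $1+\gamma H=H$. The second is clear if $u=H$. Otherwise $u=c+b+\hat q$, and $\min\{c+q,H\}-u\le e-b$. The third is clear if $Q\ge H$. Otherwise
$$u-Q\le\min\{\hat q-q-b,\ H-2b\}\le e-b.$$

Averaging the third inequality over $\pi$ gives $u(s,\pi)\le W(s)+v(s,\pi)$. By (1), (5) and $d_{\pi^*}\le C\mu$,
$$\begin{aligned}\mathbb E_{\nu_{\pi^*}}c&=(1-\gamma)\mathbb E_\zeta W+\mathbb E_{\nu_{\pi^*}}[c+\gamma\mathsf PW-W]\\&\le\mathbb E_\nu c+2\mathbb E_\nu b+\mathbb E_{d_{\pi^*}}[u(s,\pi^*)-u(s,\pi)]+2CA\,\mathbb E_{\bar\mu}v.\end{aligned} \tag{6}$$

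**Cost of the odds reward.** Let $w=(\bar\mu+\nu)/2$, so that $\bar\mu=2D^*w$ and $\nu=2(1-D^*)w$. The definition of $h$ gives $D^*\le2D+2h^2$. The same holds with $D$ and $D^*$ exchanged, and for their complements. Since $(1-D)b\le\lambda$ and $b\le H$,
$$\mathbb E_\nu b\le4\mathbb E_w[(1-D)b]+4H\mathcal E^D\le4\lambda+4H\mathcal E^D.$$

**Unabsorbed error.** Where $v>0$ we have $b<H$, so $(1-D)b=\lambda D$. Also $4bv\le e^2$. Hence $4Dv\le(1-D)e^2/\lambda$ everywhere. Using $\lambda\le1\le H$,
$$\mathbb E_{\bar\mu}v\le4\mathbb E_w[Dv]+4H\mathcal E^D\le\frac{\mathcal E^Q+2H^2\mathcal E^D}{\lambda}+4H\mathcal E^D\le\frac{\mathcal E^Q+6H^2\mathcal E^D}{\lambda}.$$

Substitute both bounds into (6). Since $CA\ge1$, we have $8H\mathcal E^D\le(2CA/\lambda)\,4H^2\mathcal E^D$. Averaging over $t$ and applying Lemma 3 with $L=H$ proves the first claim. The second follows from
$$g(\pi_t)-g(\pi^*)\le F(\pi_t,c_t)+\varepsilon_0-F(\pi^*,c_t)=\mathbb E_{\nu_{\pi^*}}c_t-\mathbb E_{\nu_{\pi_t}}c_t+\varepsilon_0.\qquad∎$$

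### E.2 Proof of Corollary 1

The concentration arguments are standard. Those involving the reused demonstrations hold uniformly over fixed classes. The others hold conditionally on the past, with a union bound over rounds.

**Reward.** Hoeffding's inequality, uniformly over $\mathcal C$, gives $\varepsilon_0=O(\sqrt{\Lambda/N})$.

**Discriminator.** Put
$$a_1=\mathbb E_{\bar\mu}\sqrt{D/D^\circ},\qquad a_2=\mathbb E_\nu\sqrt{(1-D)/(1-D^\circ)}.$$
By Markov's inequality, the product of the $i$th square root over its $N$ samples is at most $a_i^N/\delta'$, except with probability $\delta'$. Take a union bound over all pairs $(D,D^\circ)\in\mathcal D^2$ whose denominator is positive on the relevant support. This is possible with $\log(1/\delta')=O(\Lambda)$.

Now let $D=D_t$ and let $D^\circ$ be given by Assumption 1. By maximum likelihood, the two products multiply to at least $1$. Thus
$$0\le N(a_1+a_2-2)+2\log(1/\delta').$$
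Assumption 1 gives $a_1+a_2\le e^{1/(2N)}(2-\mathcal E^D_t)$. Hence $\mathcal E^D_t\le(1+2\log(1/\delta'))/N$.

**Critic.** Draw $(s,a)\sim\nu_{\pi_t}$, and continue for $j\ge1$ steps with probability $(1-\gamma)\gamma^{j-1}$, reaching $(s',a')$. The label $Y=\gamma Hr_t(s',a')$ lies in $[0,B]$, where $B=3H^2$, and has conditional mean $q_t(s,a)$.

For $f\in\mathcal F$, let $Z_f=(f-Y)^2-(q_t-Y)^2$. Then
$$\mathbb EZ_f=\mathbb E_\nu(f-q_t)^2,\qquad|Z_f|\le B^2,\qquad\mathbb EZ_f^2\le4B^2\,\mathbb EZ_f.$$
By Bernstein's inequality, all empirical means are within $\frac12\mathbb EZ_f+O(B^2\Lambda/n)$ of their expectations. The least squares solution therefore satisfies
$$\mathcal E^Q_t\le3\min_{f\in\mathcal F}\mathbb E_\nu(f-q_t)^2+O(B^2\Lambda/n)=O(H^4\Lambda/n).$$

Substituting the three bounds into Theorem 5, with $\pi^*=\pi_E$ and $C=1$, proves the corollary. ∎
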